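\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sm}{\mathsf m}
\newcommand{\sI}{\mathsf I}
\newcommand{\sH}{\mathsf H}
\newcommand{\err}{\mathfrak e}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\MP}{\mu_{\mathrm{MP},\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Bayes-optimal learning of a quadratic neural network\\ of arbitrary width: a uniform finite-size formula}
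\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest test error with which a random one-hidden-layer network with quadratic activation, width $m$ and input dimension $d$ can be learned from $n$ samples. Maillard, Troiani, Martin, Krzakala and Zdeborov\'a predicted a formula for this error when $m\asymp d$ and $n\asymp d^2$. It was later proved in that limit, after adding noise to the output. We show that the formula needs no relation between $m$, $d$ and $n$. At any positive noise level it is accurate to $C\min(m,d)^{-c}$, uniformly in all three parameters, for inputs with independent coordinates and eight moments. For Gaussian inputs it also holds with no noise at all, at the same rate except in a shrinking window below the perfect recovery threshold, where our rate is logarithmic. This determines the learning curve at every diverging sublinear width: from $n=\tilde\alpha md$ noiseless samples the error tends to $4\tilde\alpha(1-\tilde\alpha)$ for $1/2\le\tilde\alpha\le1$. The proof rests on a finite-size formula for matrix sensing with a rotationally invariant prior of arbitrary spectrum.
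\end{abstract}

\section{Introduction}

How many examples are needed to learn a neural network? When the network is drawn from a known distribution, the posterior mean is the best possible predictor, and its test error answers this question for all methods at once. For networks with a bounded number of hidden units, this Bayes-optimal error has been computed in high dimension \cite{BKMMZ,Aubin}. When the width $m$ is proportional to the dimension $d$, Cui, Krzakala and Zdeborov\'a \cite{Cui} found that $O(d)$ samples reveal only the linear part of the target, and asked what happens with order $d^2$ samples.

Maillard et al.\ \cite{MTMKZ} answered this for the quadratic activation, with a formula derived by the replica method. The best rigorous result we know of is due to Xu, Maillard, Zdeborov\'a and Krzakala \cite{XMZK}. They prove the formula as a limit, without a rate, when the inputs are Gaussian, $m/d\to\kappa\in(0,\infty)\setminus\{1\}$, $n/d^2\to\alpha$ outside a countable set, and additional Gaussian noise is placed on the output.

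This leaves open the widths $1\ll m\ll d$, which lie between the two known regimes, and the widths $m\gg d$. Sending $\kappa\to0$ in a proportional limit does not settle the first case. The data then carry order $md$ units of information, and this is lost in an error term $o(d^2)$. The noiseless model, for which \cite{MTMKZ} predicts a sharp transition, is not covered either. It does not follow formally from the noisy one: under a discrete prior, for instance, a single exact measurement can identify the signal.

\head{Our contributions} We prove that the formula of \cite{MTMKZ}, evaluated at the actual values of $m/d$ and $n/d^2$, is accurate as soon as $m$ and $d$ are both large.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds its error by $C\min(m,d)^{-c}$ for all widths and all sample sizes. It concerns the original noise model, and the inputs need not be Gaussian.
\item For Gaussian inputs the theorem extends to zero noise, with a weaker rate in a shrinking window. The threshold for vanishing error is $dN-N^2/2$ samples, where $N=\min(m,d)$, however $m$ and $d$ tend to infinity. Explicit curves for $m\ll d$ and $m\gg d$ follow (Corollary~\ref{cor}).
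\item Theorem~\ref{thm:general} gives the mutual information of rank-one matrix sensing up to $o(n)$ whenever $n\gg d\gg1$. The signal may have any fixed spectrum of bounded Frobenius norm, with no further condition on its rank or its largest eigenvalue.
\item On the technical side, we compare matrix denoising problems in \emph{different dimensions} by optimal transport. This turns the known asymptotic denoising formula into an estimate that is uniform over spectra.
\end{itemize}

\head{Further related works} The asymptotics of extensive-rank denoising, which we use as an input, come from \cite{GZ,PBM,MTMKZ}. Denoising at sublinear rank is treated in \cite{HK,PBM,BKR}; there the whole matrix is observed. Defilippis et al.\ \cite{Def} apply the proportional formulas for quadratic networks heuristically under arbitrary scalings, and conjecture that they stay valid. Our theorems prove a version of this, with additive error, for the Bayes-optimal estimator. Nguyen, Lu and Sen \cite{NLS} prove quantitative universality for message passing with rank-one measurements, which concerns a class of algorithms rather than the optimal error. Risk minimization and gradient flow are studied in \cite{Erba,MBB}, and heuristic results for other activations appear in \cite{NB}.

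Several ideas in the proofs are borrowed. Adding samples one at a time, and proving that the next one is conditionally Gaussian, follows Reeves and Pfister \cite{RP}. The adaptive choice of path is that of Barbier and Macris \cite{BM}; see also Mourrat \cite{Mou}. Our treatment of zero noise adapts Kaufman's energy method for projections of measures \cite{Kau}.

\section{Setting}

Let $m,d\ge2$, $n\ge1$ and $\Delta\ge0$. The weight matrix $W\in\mathbb R^{m\times d}$ has independent standard Gaussian entries and rows $w_k$. The inputs $x_1,\dots,x_n$ are independent copies of a vector $x\in\mathbb R^d$ of known law. \emph{Its coordinates are independent, with mean $0$, variance $1$ and eighth moment at most $K$.} With independent standard Gaussians $z_{ik}$, the labels are
\begin{equation}\label{eq:net}
y_i=\frac1m\sum_{k=1}^m\Big[\frac{w_k^\top x_i}{\sqrt d}+\sqrt\Delta\,z_{ik}\Big]^2 .
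\end{equation}
We write $\cD=(x_i,y_i)_{i\le n}$ and
\[
\kappa=\frac md,\qquad \alpha=\frac n{d^2},\qquad N=\min(m,d),\qquad D=dN-\frac{N^2}2,\qquad \Lambda=\Delta(2+\Delta).
\]
None of these numbers is assumed to converge. The ratio $D/d^2$ is the threshold $\alpha_{\rm PR}$ of \cite{MTMKZ}.

\head{Bayes-optimal test error} For a fresh sample $(x,y)$ we use the normalization of \cite{MTMKZ},
\begin{equation}\label{eq:mmse}
\MMSE=\frac m2\,\E\big(y-\E[y\mid x,\cD]\big)^2-\Lambda .
\end{equation}

\head{The predicted value} Let $\MP$ be the Marchenko--Pastur law with mean $1$ and variance $1/\kappa$. Let $\sigma_t$ be the semicircle law of variance $t$, and $\rho_t$ the density of the free convolution $\MP\boxplus\sigma_t$. The prediction of \cite{MTMKZ} is
\begin{equation}\label{eq:pred}
\sM(n,\Lambda)=\frac{2\alpha\kappa}{\hat q}-\Lambda,\qquad\text{where}\qquad 1-2\alpha+\frac{\Lambda\hat q}\kappa=\frac{4\pi^2}{3\hat q}\int\rho_{1/\hat q}^3 .
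\end{equation}
If $\Lambda=0$ and $n\ge D$ we set $\sM=0$. In all other cases there is exactly one solution $\hat q>0$, by Lemma~\ref{lem:fp}.

\section{Main results}

\head{Notations} The space $\mathcal S_d$ of symmetric matrices has inner product $\ip AB=\Tr AB$ and norm $|A|$. We write $\|A\|$ for the operator norm, $\mu_A$ for the empirical spectral law, and $\tr=d^{-1}\Tr$. Differential entropy is $h$, and $W_2$ is the quadratic Wasserstein distance. The positive constants $C,c$ depend only on $K$ and may change from line to line.

\subsection{The optimal error at every width}

\begin{theorem}\label{thm:main}
There are $c_0,c,C>0$, depending only on $K$, such that the following holds for all $m,d\ge2$ and $n\ge1$.
\begin{itemize}
\item[(i)] If $N^{-c_0}\le\Delta\le N^{c_0}$, then
\begin{equation}\label{eq:main}
|\MMSE-\sM(n,\Lambda)|\le CN^{-c}.
\end{equation}
\item[(ii)] If the inputs are Gaussian and $0\le\Delta\le N^{-c_0}$, then \eqref{eq:main} holds unless $1-(\log N)^{-1/2}<n/D<1$. In that window it holds with $C(\log N)^{-1/8}$ on the right.
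\end{itemize}
\end{theorem}

In particular, for Gaussian inputs and any fixed $\Delta\ge0$, we have $\sup_n|\MMSE-\sM|\to0$ as $\min(m,d)\to\infty$.

\head{A matrix form of the problem} Put
\begin{equation}\label{eq:T}
S=\frac{W^\top W}m,\qquad T=\frac{\sqrt m}d(S-I),\qquad Z=\frac{xx^\top-I}{\sqrt2}.
\end{equation}
Then $\E|T|^2=1+1/d$ and $\E(\Tr T)^2=2/d$ at every width, and $\E|T|^4\le C$ by Gaussian hypercontractivity. Replace each label by the equivalent observation $\tilde y=\sqrt{m/2}\,(y-|x|^2/d-\Delta)$. Rotating the noise vector shows that, in law given $(x,W)$,
\begin{equation}\label{eq:chan}
\tilde y=\frac{x^\top Tx}{\sqrt2}+\sqrt{2\Delta b}\;z_1+\frac\Delta{\sqrt{2m}}\sum_{k=1}^m(z_k^2-1),\qquad b=\frac{x^\top Sx}d .
\end{equation}
The last two terms are centered, and their sum has mean square $\Lambda$. Hence, with $B=T-\E[T\mid\cD]$,
\begin{equation}\label{eq:mmseT}
\MMSE=\E\Var(\tilde y\mid x,\cD)-\Lambda=\tfrac12\,\E(x^\top Bx)^2 .
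\end{equation}

\subsection{Matrix sensing with an arbitrary spectrum}

Now let $T\in\mathcal S_d$ be any random matrix whose law is invariant under orthogonal conjugation, with $\E|T|^4\le K$. For $\Lambda>0$ consider the \emph{Gaussian channel}
\begin{equation}\label{eq:gauss}
y_i=\ip{Z_i}T+\sqrt\Lambda\,\zeta_i,\qquad \zeta_i\sim\mathcal N(0,1).
\end{equation}
Choose a compactly supported law $\mu$ with second moment at most $K$; it may depend on $d$. Let $\rho_{\mu,t}$ be the density of $\mu\boxplus\sigma_t$, and define
\begin{gather}
F_\mu(t)=t-\frac{4\pi^2t^2}3\int\rho_{\mu,t}^3,\qquad \sm(r)=F_\mu\Big(\frac{d^2}{2r}\Big),\qquad \sI(r)=\frac12\int_0^r\sm,\notag\\
\sH(n)=\min_{\tau>0}\Big\{\sI\Big(\frac n\tau\Big)+\frac n2\Big(\log2\pi\tau+\frac\Lambda\tau\Big)\Big\}.\label{eq:H}
\end{gather}
Let $\tau_n$ be any minimizer. It satisfies $\tau_n=\Lambda+\sm(n/\tau_n)\in[\Lambda,\Lambda+K]$. The errors are measured by
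\[
w^2=\E\,W_2^2(\mu_{\sqrt dT},\mu),\qquad \delta=\min(\Lambda,\Lambda^{-1}),\qquad\text{and any }\epsilon\le1\text{ with }\ \epsilon\ge w^2+\frac1d+\frac dn .
\]
\emph{The symbol $\err$ always denotes a quantity of the form $C\delta^{-C}\epsilon^c$.}

\begin{theorem}\label{thm:general}
In the model \eqref{eq:gauss},
\[
\Big|I(T;y_{1:n}\mid x_{1:n})+\frac n2\log2\pi e\Lambda-\sH(n)\Big|\le n\err .
\]
Moreover, for every integer $1\le j\le n/2$, with $e_j=Cj/(n\delta)+(n\err/j)^{1/2}$,
\[
\tau_{n+j}-e_j\le\Lambda+\E\big|T-\E[T\mid\cD]\big|^2\le\tau_{n-j}+e_j .
\]
\end{theorem}

If the spectrum of $T$ is deterministic, one may take $\mu=\mu_{\sqrt dT}$, so that $w=0$.

\section{Derivation of the main results}

We compute the entropy $h_n=h(y_{1:n}\mid x_{1:n})$ of the labels and deduce the test error from it. Steps 1--3 prove Theorem~\ref{thm:general}, and Steps 4--5 prove Theorem~\ref{thm:main}. Appendix~\ref{app:facts} states the published results we use, as (F1)--(F5). The other appendices contain the deferred proofs. All estimates below remain valid for sample sizes between $n/2$ and $2n$, after a change of constants.

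\paragraph{Step 1: Matrix denoising at finite size --}
Let $(G_r)_{r\ge0}$ be a standard Brownian motion in $\mathcal S_d$, independent of everything else, and let $Y_r=rT+G_r$.

\begin{proposition}\label{prop:den}
For all $r>0$, $\ |I(T;Y_r)-\sI(r)|\le Cr\,(w^2+d/r)^{1/4}$.
\end{proposition}

The proof is in Appendix~\ref{app:den}. The bound is informative for $r\gg d$, far below the scale $r\asymp d^2$ of the asymptotic theory. For $r\le Cn/\delta$ it is at most $n\err$.

\paragraph{Step 2: Exchanging samples for a denoising channel --}
By a channel we mean a conditional law of $y$ given $(x,T)$. We call it \emph{admissible} if $h(y\mid x,T)>-\infty$, $\E y^4\le C\delta^{-2}$, and
\begin{equation}\label{eq:adm}
\Big|\E\Var(y\mid x,\cF)-\Lambda-\E\big|T-\E[T\mid\cF]\big|^2\Big|\le C\epsilon
\end{equation}
for any data $\cF$ and a fresh sample $(x,y)$. The Gaussian channel is admissible by Lemma~\ref{lem:inputs}.

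Let $\cD_{k,r}$ consist of $Y_r$ and the first $k$ samples, and set
\[
M(k,r)=\E\big|T-\E[T\mid\cD_{k,r}]\big|^2,\qquad \cH(k,r)=h(y_{1:k}\mid x_{1:k},Y_r)+I(T;Y_r).
\]
The function $M$ is nonincreasing in both variables and bounded by $C$. The samples and $Y_r$ are independent given $T$, so $\cH(k,r)=h_k+I(T;Y_r\mid\cD_{k,0})$. Thus $\partial_r\cH=M/2$ by (F1). Along any path with $r_{k-1}=r_k+1/v_k$, the chain rule gives
\begin{equation}\label{eq:step}
\cH(k,r_k)-\cH(k-1,r_{k-1})=h(y_k\mid x_k,\cD_{k-1,r_k})-\frac12\int_{r_k}^{r_{k-1}}M(k-1,r)\,dr .
\end{equation}
At the two ends, $\cH(0,r)=I(T;Y_r)$ and $0\le\cH(n,r)-h_n\le Cr$.

\begin{proposition}\label{prop:up}
Take an admissible channel, and add to the $k$-th label an independent centered Gaussian of variance $L_k\ge0$. For all $v_1,\dots,v_n\ge\Lambda$, the entropy of the resulting labels given the inputs is at most
\[
\sI\Big(\sum_k\frac1{v_k}\Big)+\frac12\sum_k\Big(\log2\pi v_k+\frac{\Lambda+L_k}{v_k}\Big)+n\err .
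\]
In particular $h_n\le\sH(n)+n\err$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:step} to the modified labels. Any real variable $U$ satisfies $2h(U)\le\log2\pi v+\Var(U)/v$. By \eqref{eq:adm}, the right side of \eqref{eq:step} is therefore at most
\[
\frac12\Big(\log2\pi v_k+\frac{\Lambda+L_k+C\epsilon}{v_k}\Big)+\frac{M(k-1,r_k)-M(k-1,r_k+1/v_k)}{2v_k}.
\]
Average over $r_n$ uniform in $[0,\sqrt n]$. Since $M$ is monotone and bounded, the last term has average at most $C/(v_k^2\sqrt n)$. Now sum over $k$. The shift by $r_n$ costs at most $C\sqrt n$, and Proposition~\ref{prop:den} bounds $I(T;Y_{\sum1/v_k})$. As $1/n\le\epsilon$, all errors are at most $n\err$.
\end{proof}

For the converse we need the predictive law of the next label to be nearly Gaussian. Its entropy deficit is
\[
\Gamma(k,r)=\tfrac12\log2\pi e\big(\Lambda+M(k,r)\big)-h(y_{k+1}\mid x_{k+1},\cD_{k,r}).
\]

\begin{lemma}\label{lem:clt}
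Consider the Gaussian channel, and suppose that the spectrum of $T$ is deterministic with $|T|\le C$. Let $R=2n/\delta$. Then $\int_0^R|\Gamma(k,r)|\,dr\le n\err$ for all $k\le n$. Only the condition $1/d+d/n\le\epsilon$ is needed here.
\end{lemma}

The proof is in Appendix~\ref{app:clt}. The side channel $Y_r$ itself forces the estimation error to have small operator norm, which is why the spectrum can be arbitrary.

\begin{proposition}\label{prop:low}
For the Gaussian channel, $h_n\ge\sH(n)-n\err$.
\end{proposition}

\begin{proof}
Suppose first that the spectrum is deterministic and that $w_0=W_2(\mu_{\sqrt dT},\mu)\le1$. Take $r_n$ uniform in $[0,\ell]$, where $\ell\le n$, and define backwards
\[
v_k=\Lambda+M(k-1,r_k),\qquad r_{k-1}=r_k+1/v_k .
\]
Then all $r_k\le R$. Each map $r_k\mapsto r_{k-1}$ is increasing and does not decrease distances, because $M$ is nonincreasing in $r$. So every $r_k$ has density at most $1/\ell$, and Lemma~\ref{lem:clt} gives $\E|\Gamma(k-1,r_k)|\le n\err/\ell$.

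The integral in \eqref{eq:step} is at most $M(k-1,r_k)/v_k=1-\Lambda/v_k$. Hence the right side of \eqref{eq:step} is at least $\frac12(\log2\pi v_k+\Lambda/v_k)-\Gamma(k-1,r_k)$. The first term is convex in $1/v_k$. With $n/\bar v=\sum_k1/v_k$, summation gives
\[
h_n+C\ell\ge I(T;Y_{n/\bar v})+\frac n2\Big(\log2\pi\bar v+\frac\Lambda{\bar v}\Big)-\sum_k\Gamma(k-1,r_k).
\]
Apply Proposition~\ref{prop:den} and \eqref{eq:H}, and average over $r_n$. Choosing $\ell=n\epsilon^{c/2}$, with $c$ the exponent in Lemma~\ref{lem:clt}, yields $h_n\ge\sH(n)-n\err-Cn\delta^{-1}\sqrt{w_0}$.

In general, condition on the spectrum, which can only lower $h_n$. We have $\E\sqrt{w_0}\le\epsilon^{1/4}$ and $\PP(w_0>1)\le\epsilon$. When $w_0>1$, use the trivial bound $\frac n2\log2\pi e\Lambda$ for the conditional entropy. It is at least $\sH(n)-Cn/\delta$, as one sees by taking $\tau=\Lambda$ in \eqref{eq:H}.
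\end{proof}

\paragraph{Step 3: From the entropy to the error --}
Let $\cE(n)=\E\Var(y\mid x,\cD_{n,0})$ for a fresh sample $(x,y)$.

\begin{proposition}\label{prop:err}
Suppose that an admissible channel satisfies $h_k\ge\sH(k)-n\err$ for $k=n\pm j$, where $1\le j\le n/2$. Then $\tau_{n+j}-e_j\le\cE(n)\le\tau_{n-j}+e_j$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} The Gaussian law maximizes entropy at given variance, and $\cE$ is nonincreasing. This gives the first inequality below. For the second, test $\sH(n)$ with $\tau=n\tau_{n+j}/(n+j)$ and use $\log(1+u)\ge u-u^2$:
\begin{equation}\label{eq:incr}
h_{n+j}-h_n\le\frac j2\log2\pi e\,\cE(n),\qquad \sH(n+j)-\sH(n)\ge\frac j2\Big(\log2\pi e\,\tau_{n+j}-\frac jn\Big).
\end{equation}
With Proposition~\ref{prop:up}, we get $\cE(n)\ge\tau_{n+j}\exp(-j/n-n\err/j)$. Now use $\tau_{n+j}\le C/\delta$ and $1-e^{-u-u'}\le u+\sqrt{u'}$.

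\emph{Upper bound.} Let $\tau=\tau_{n-j}$, and add noise of variance $L>0$ to the last $j$ labels. Apply Proposition~\ref{prop:up} with $v_k=\tau$ for $k\le n-j$, and $v_k=\tau+L$ otherwise. The function $\sI$ is concave, with slope $(\tau-\Lambda)/2$ at $(n-j)/\tau$. So the total entropy is at most $\sH(n-j)+\frac j2\log2\pi e(\tau+L)+n\err$. Subtract $h_{n-j}$. Since conditioning reduces entropy, a fresh sample satisfies
\[
h\big(y+\sqrt L\zeta\mid x,\cD_{n,0}\big)\le\frac12\log2\pi eL+\frac\tau{2L}+\frac{n\err}j .
\]
For a centered real variable $U$, (F1) gives
\[
h(U+\sqrt L\zeta)\ge\frac12\log2\pi eL+\frac{\E U^2}{2L}-\frac{\E U^4}{4L^2}.
\]
Apply this conditionally to $U=y-\E[y\mid x,\cD_{n,0}]$. We obtain $\cE(n)\le\tau+C\delta^{-2}/L+Ln\err/j$, and it remains to optimize $L$.
\end{proof}

For the Gaussian channel, $h_n=I(T;y_{1:n}\mid x_{1:n})+\frac n2\log2\pi e\Lambda$. Propositions~\ref{prop:up}, \ref{prop:low} and \ref{prop:err}, together with \eqref{eq:adm}, prove Theorem~\ref{thm:general}. \qed

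\paragraph{Step 4: Back to the network --}
From now on $T$ is given by \eqref{eq:T}, and $\mu$ is the law of $\sqrt\kappa(X-1)$ for $X\sim\MP$. We need three facts with constants that do not depend on $\kappa$. They are proved in Appendices~\ref{app:fp} and \ref{app:tech}.

\begin{lemma}\label{lem:wish}
We have $w^2\le CN^{-1/2}$.
\end{lemma}

For large $N$ and $n\ge d\sqrt N$ we may therefore take $\epsilon=CN^{-1/2}$, and we do so.

\begin{lemma}\label{lem:chan}
The channel \eqref{eq:chan} with $\Delta>0$, and the channel $y=x^\top Tx/\sqrt2+\sqrt\Lambda\zeta$ with $\Lambda>0$, are admissible. For both, $h_n$ differs by at most $n\err$ from its value for \eqref{eq:gauss}.
\end{lemma}

\begin{lemma}\label{lem:fp}
The prediction $\sM(n,\Lambda)\in[0,1]$ is well defined for all real $n>0$ and $\Lambda\ge0$. If $\Lambda>0$ then $\tau_n=\Lambda+\sM(n,\Lambda)$. If $n\le2d\sqrt N$ then $\sM\ge1-CN^{-1/4}$. Finally,
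\begin{equation}\label{eq:holder}
|\sM(n,\Lambda)-\sM(n',\Lambda')|\le C\big(|\log(n/n')|+|\Lambda-\Lambda'|\big)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume that $N$ is large. Let $n\ge d\sqrt N$. By Proposition~\ref{prop:low} and Lemma~\ref{lem:chan}, Proposition~\ref{prop:err} applies to the channel \eqref{eq:chan}. Take $j=\lceil nN^{-c'}\rceil$ with $c'$ small. Then \eqref{eq:mmseT} and \eqref{eq:holder} give $|\MMSE-\sM|\le C\delta^{-C}N^{-c}$. Since $\delta\ge N^{-2c_0}/3$, this proves \eqref{eq:main} if $c_0$ is small.

For $n<d\sqrt N$, the error lies between its values for $\lceil d\sqrt N\rceil$ samples and for no samples. Both equal $1+O(N^{-c})$, and so does $\sM(n,\Lambda)$.
\end{proof}

\paragraph{Step 5: Removing the noise --}
Let $h_n^s$ be the entropy of the labels $x_i^\top Tx_i/\sqrt2+\sqrt s\,\zeta_i$, $i\le n$, given the inputs. The next estimate, proved in Appendix~\ref{app:zero}, says that below the threshold little entropy is lost at fine scales.

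\begin{proposition}\label{prop:zero}
Let the inputs be Gaussian, and let $\gamma\in(0,1)$ satisfy $\gamma^2N\ge C$. For $n\le(1-\gamma)D$ and $0<s\le1$,
\[
0\le h_n^s-h_n^0\le n\,(C/\gamma)^{C/\gamma}s^{1/10}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given $(x,W)$, the variable $my$ in \eqref{eq:net} is a squared Bessel process evaluated at time $\Delta$. By the Markov property, labels with larger $\Delta$ can be simulated from labels with smaller $\Delta$. By \eqref{eq:mmseT}, the error is thus nondecreasing in $\Delta$. Part (i) at noise level $N^{-c_0}$, and \eqref{eq:holder}, now give $\MMSE\le\sM+CN^{-c}$. By the same monotonicity and \eqref{eq:holder}, it suffices to prove the lower bound at $\Delta=0$.

Let $\gamma=\frac12(\log N)^{-1/2}$. If $n\ge D$ then $\sM(n,0)=0$. If $(1-2\gamma)D<n<D$ then $\sM(n,0)\le C\gamma^{1/4}$ by \eqref{eq:holder}. In both cases there is nothing more to prove. The range $n<d\sqrt N$ is handled as in part (i).

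So let $d\sqrt N\le n\le(1-2\gamma)D$. Put $s=N^{-c'}$ with $c'$ small, and form $\sH$ and $\tau_k$ with $s$ in place of $\Lambda$. Note that $(C/\gamma)^{C/\gamma}=N^{o(1)}$. Propositions~\ref{prop:up}, \ref{prop:low}, \ref{prop:zero} and Lemma~\ref{lem:chan} give, for some $c_1>0$,
\[
|h_k^0-\sH(k)|\le CnN^{-c_1}\qquad\text{for }n\le k\le(1+\gamma)n .
\]
Apply \eqref{eq:incr} to the noiseless labels, with $j=\lceil nN^{-c_1/2}\rceil$. This gives $\MMSE\ge\tau_{n+j}-CN^{-c}$. Finally $\tau_{n+j}\ge\sM(n+j,s)\ge\sM(n,0)-CN^{-c}$ by Lemma~\ref{lem:fp}.
\end{proof}

\section{Discussion of the main results}

\head{Narrow and wide networks} The two curves below were obtained heuristically in \cite{MTMKZ} as iterated limits, with $d\to\infty$ taken first. They hold along every joint limit.

\begin{corollary}\label{cor}
Fix $\Delta\ge0$, with Gaussian inputs if $\Delta=0$, and let $m,d\to\infty$.
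\begin{itemize}
\item[(a)] Suppose $m/d\to0$ and $n/(md)\to\tilde\alpha\in(0,\infty)$. If $\tilde\alpha\le(1+\Lambda)/2$ then $\MMSE\to1$. Otherwise
\[
\MMSE\to2\tilde\alpha\Big[1-\tilde\alpha+\sqrt{(1-\tilde\alpha)^2+\Lambda}\Big]-\Lambda .
\]
\item[(b)] Suppose $m/d\to\infty$ and $n/d^2\to\alpha\in(0,\infty)$. Then
\[
\MMSE\to\tfrac12\Big[1-2\alpha-\Lambda+\sqrt{(1-2\alpha-\Lambda)^2+4\Lambda}\Big].
\]
\item[(c)] If $\Delta=0$, then $\MMSE\to0$ if and only if $\liminf n/D\ge1$, whatever the behavior of $m/d$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:fp}. In (a) the width may grow as slowly as $\log\log d$ or as fast as $d/\log d$. Without noise, no method improves on the prior mean to leading order with fewer than $md/2$ samples, and the error vanishes at $md$ samples.

\head{The input distribution} At positive noise the fourth moment of the inputs does not enter the answer, although it changes the covariance of $Z$. It acts only on the diagonal of $T$, which carries a fraction $O(1/d)$ of the prior variance.

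\section{Conclusion and limitations}

A single formula describes the Bayes-optimal error of quadratic networks at all diverging widths and all sample sizes, and for Gaussian inputs it remains correct at zero noise. The exponent $c$ given by the proof is small, and we did not try to optimize it. We did not obtain a polynomial rate in the window of Theorem~\ref{thm:main}(ii), nor the noiseless lower bound for non-Gaussian inputs. Our errors are additive, so they do not establish the power-law decay rates predicted in \cite{Def}. In the proportional limit, \cite{XMZK} also covers nonlinear output channels and rectangular matrices, which we do not treat. We make no claim about efficient algorithms.

\appendix
\section{Background and two elementary lemmas}\label{app:facts}

We write $\xi\sim\mathrm{GOE}(d)$ when $\sqrt{d/2}\,\xi$ is a standard Gaussian vector of $\mathcal S_d$.
\begin{itemize}
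\item[(F1)] \cite{GSV,PP} Let a signal with finite fourth moment be observed through $Y_r=rT+G_r$ in a Euclidean space, possibly with side information. Then $\partial_rI=M/2$ and $\partial_rM=-\E\Tr(\mathrm{Cov}^2)$. Here $M$ is the minimal mean squared error and $\mathrm{Cov}$ is the posterior covariance operator.
\item[(F2)] \cite{GZ,PBM}, \cite[Theorem 4.3 and the remark after its proof]{MTMKZ} Let $A_d$ be Haar conjugates of deterministic matrices of bounded operator norm, with $\mu_{A_d}\to\mu$. For $t>0$, the error $\E\tr(A_d-\E[A_d\mid A_d+\sqrt t\xi])^2$ tends to $F_\mu(t)$. (This is the derivative of the limiting mutual information, which converges by concavity.) So $F_\mu$ is nondecreasing and lies between $0$ and the error of the best linear estimator. It is continuous by \cite{Biane}.
\item[(F3)] A curve of measures that solves the continuity equation has $W_2$-speed at most the $L^2$ norm of its velocity field \cite[Theorem 8.3.1]{AGS}. If $P_0$ is standard Gaussian, the HWI inequality of Otto and Villani \cite[Corollary 20.13]{Vil} gives
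\[
\mathrm{KL}(P\|P_0)-\mathrm{KL}(Q\|P_0)\le W_2(P,Q)\,\big\|\nabla\log(dP/dP_0)\big\|_{L^2(P)} .
\]
\item[(F4)] \cite[Section 4.3]{AGZ} Add to a fixed matrix a Brownian motion whose law at time $1$ is $\mathrm{GOE}(d)$. For $t>0$ the eigenvalues are distinct and satisfy $d\lambda_i=\sqrt{2/d}\,d\beta_i+d^{-1}\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}dt$, with independent Brownian motions $\beta_i$.
\item[(F5)] \cite{Voi} For compactly supported $\nu$, let $\Sigma(t)=\iint\log|x-y|\,\rho_{\nu,t}(x)\rho_{\nu,t}(y)\,dx\,dy$. Then $\Sigma'(t)=\frac{2\pi^2}3\int\rho_{\nu,t}^3$, and $2\Sigma(t)/\log t\to\sum_x\nu(\{x\})^2$ as $t\to0$.
\end{itemize}
We also use the Efron--Stein, Gaussian Poincar\'e and Hoffman--Wielandt inequalities, Gaussian hypercontractivity, and the Poincar\'e inequality on $SO(d)$ with constant $C/d$ \cite[Section 4.4]{AGZ}.

\begin{lemma}\label{lem:inputs}
For $A\in\mathcal S_d$ we have $\E\ip ZA^4\le C|A|^4$ and
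\[
\big|\E\ip ZA^2-|A|^2\big|\le C|\diag A|^2,\qquad \big|\E e^{i\ip ZA}-e^{-|A|^2/2}\big|\le C\big(|\diag A|+\|A\|\,|A|^2\big).
\]
For any data $\cF$, the matrix $B=T-\E[T\mid\cF]$ satisfies $\E|\diag B|^2\le C/d+w^2$. The term $w^2$ can be omitted if the spectrum of $T$ is deterministic.
\end{lemma}

\begin{proof}
The first bound is \cite[Lemma B.26]{BS}. The second follows from $\E\ip ZA^2=|A|^2+\frac12\sum_l(\E x_l^4-3)A_{ll}^2$, where $x_l$ now denotes a coordinate of $x$.

For the third, deleting the diagonal changes both terms by at most $C|\diag A|$, and at most doubles $\|A\|$. The remaining form is affine in each $x_l$. Its slope has third absolute moment at most $C(\sum_jA_{lj}^2)^{3/2}\le C\|A\|\sum_jA_{lj}^2$. Replacing the coordinates by Gaussians one at a time therefore costs $C\|A\||A|^2$. For Gaussian $x$, diagonalize the matrix. The form becomes $\sum_la_l(x_l^2-1)/\sqrt2$, and replacing each term by a Gaussian costs $C\sum_l|a_l|^3$.

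Finally, $\E|\diag B|^2\le d\Var(T_{11})$. Given the spectrum, $T_{11}$ has variance at most $2|T|^2/d^2$. Its conditional mean is $d^{-1/2}\int x\,d\mu_{\sqrt dT}$, which has variance at most $w^2/d$.
\end{proof}

\begin{lemma}\label{lem:ent}
Let $p,p'$ be random probability densities on $\mathbb R$, with $\E\int[y^2(p+p')+p^2+p'^2]\,dy\le L$ and $L\ge1$. Then $\E|h(p)-h(p')|\le CL\,(\E\|p-p'\|_2^2)^{1/10}$.
\end{lemma}

\begin{proof}
Let $\eta=\E\|p-p'\|_2^2$. Splitting at $|y|=\eta^{-1/5}$ gives $\E\|p-p'\|_1\le CL\eta^{2/5}$. For $0\le v\le u$, treating $v\le u/2$ and $v>u/2$ separately,
\[
|u\log u-v\log v|\le C|u-v|^{1/4}\big(u^{1/2}+u^{3/2}\big).
\]
Apply H\"older's inequality with exponents $4$ and $4/3$. It remains to note that $\int p^{2/3}\le C\int(1+y^2)p$, again by H\"older's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:den}}\label{app:den}

The denoising error determines the speed at which the law of the observation moves in Wasserstein space. We show that this curve stays close to its infinite-dimensional counterpart, and then compare the speeds.

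\head{Comparing two dimensions} We first prove that, for deterministic $A\in\mathcal S_d$ and compactly supported $\nu$,
\begin{equation}\label{eq:dyson}
\E\,W_2^2(\mu_{A+\xi},\nu\boxplus\sigma_1)\le W_2^2(\mu_A,\nu)+3/d .
\end{equation}
The argument uses the classical monotonicity of Dyson's drift \cite{CL}. Run independent processes as in (F4), from $A$ and from $A'\in\mathcal S_{d'}$. Let $\lambda_t,\lambda_t'$ be the quantile functions of the two spectra, and $Q_t=\int_0^1(\lambda_t-\lambda_t')^2$. Write $a=\lambda_t(u)-\lambda_t(v)$ and $a'=\lambda'_t(u)-\lambda'_t(v)$. By It\^o's formula and symmetrization, the drift of $Q_t$ is
\[
\frac2d+\frac2{d'}+\int_0^1\!\!\int_0^1(a-a')\Big(\frac{1_{a\ne0}}a-\frac{1_{a'\ne0}}{a'}\Big)du\,dv .
\]
If $a$ and $a'$ are both nonzero, they have the same sign and the integrand is at most $0$. The remaining set has measure at most $1/d+1/d'$, and there the integrand is $0$ or $1$. The martingale part is square integrable. Integrating from a time $t_0\downarrow0$ gives $\E Q_1\le Q_0+3/d+3/d'$. Now let $d'\to\infty$, with $\|A'\|$ bounded and $\mu_{A'}\to\nu$. Fatou's lemma gives \eqref{eq:dyson}.

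\head{The speed of the curve} Let $A=\sqrt dT$ and $s=\sqrt{2r}/d$. Observing $Y_r$ is equivalent to observing $sA+\xi$, whose law we call $P_s$. Let $\hat A=\E[A\mid sA+\xi]$ and $q(s)=\E\tr\hat A^2$. The function $q$ is nondecreasing and bounded by $C$. Let $\mathcal W$ be the quadratic Wasserstein distance for the norm $(\tr X^2)^{1/2}$.

The curve $P_s$ has velocity field $\hat A$, and $\nabla\log(dP_s/dP_0)=\frac d2s\hat A$. By (F1), $\partial_s\mathrm{KL}(P_s\|P_0)=\frac{d^2}2sq(s)$. After rescaling, the two statements of (F3) give, for $s<s'$,
\begin{equation}\label{eq:speed}
\frac{\mathcal W(P_s,P_{s'})}{s'-s}\le\sqrt{q(s')},\qquad \frac s{s'}\,q(s)\le\sqrt{q(s')}\;\frac{\mathcal W(P_s,P_{s'})}{s'-s}.
\end{equation}
For rotationally invariant laws, $\mathcal W^2$ is the infimum of $\E W_2^2(\mu_X,\mu_{X'})$ over all couplings. One inequality is Hoffman--Wielandt, and the other follows by giving $X$ and $X'$ the same Haar eigenvectors. Let $\nu_s$ be the free convolution of $\sigma_1$ with the dilation of $\mu$ by $s$. By \eqref{eq:dyson} and the triangle inequality,
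\begin{equation}\label{eq:close}
|\mathcal W(P_s,P_{s'})-W_2(\nu_s,\nu_{s'})|\le2\big(s'w+\sqrt{3/d}\big).
\end{equation}
Keep $\mu$ fixed, and apply \eqref{eq:speed} and \eqref{eq:close} to an auxiliary sequence as in (F2), whose dimension tends to infinity. In the limit, \eqref{eq:speed} holds for $W_2(\nu_s,\nu_{s'})$ and $q_\infty(s)=\int x^2d\mu-F_\mu(s^{-2})$.

\head{Conclusion} Take $s'=(1+\eta)s$ with $0<\eta\le1$. Combine the second inequality of \eqref{eq:speed} for $q$, the bound \eqref{eq:close}, and the first inequality of \eqref{eq:speed} for $q_\infty$. Since $2\sqrt{qq_\infty}\le q+q_\infty$, we get
\[
2q(s)\le q(s')+q_\infty(s')+C\eta+\frac C\eta\Big(w+\sqrt{d/r}\Big).
\]
The same holds with $q$ and $q_\infty$ exchanged. Integrate over $r\in[0,R]$. Replacing $s'$ by $s$ changes each integral by at most $C\eta R$. Therefore
\[
\Big|\int_0^R(q-q_\infty)\,dr\Big|\le CR\Big[\eta+\frac{w+\sqrt{d/R}}\eta\Big].
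\]
By (F1), $2I(T;Y_R)=\int_0^R(\E|T|^2-q)\,dr$. Also $\big|\E|T|^2-\int x^2d\mu\big|\le Cw$. Choose $\eta=(w^2+d/R)^{1/4}$; if this exceeds $1$, the proposition is trivial. \qed

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Fix $k$. Write $M=M(r)=M(k,r)$, $\hat T=\E[T\mid\cD_{k,r}]$ and $B=B_r=T-\hat T$. Let $B'=T'-\hat T$, where $T'$ is a conditionally independent posterior sample. Both $|B|$ and $|B'|$ are at most $C$.

\head{A conditional central limit theorem} Let $p$ be the density of $\ip ZB+\sqrt\Lambda\zeta$ given a fresh input $x$ and $\cD_{k,r}$. Let $\phi$ be the $\mathcal N(0,\Lambda+M)$ density. We use the two-copy computation of \cite{DF}. By Plancherel's formula, $2\pi\E\|p-\phi\|_2^2$ equals
\[
\int e^{-\Lambda\omega^2}\Big(\E e^{i\omega\ip Z{B-B'}}-2e^{-\omega^2M/2}\operatorname{Re}\E e^{i\omega\ip ZB}+e^{-\omega^2M}\Big)d\omega .
\]
The matrix $Z$ is independent of $(B,B')$. Lemma~\ref{lem:inputs} thus bounds this integral by $C\delta^{-2}a(r)$, where
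\[
a(r)=d^{-1/2}+\E\|B\|+\E|\ip B{B'}|+\E\big||B|^2-M\big| .
\]
Lemma~\ref{lem:ent} then gives $|\Gamma(k,r)|\le C\delta^{-C}a(r)^{1/10}$. By Jensen's inequality it suffices to prove $R^{-1}\int_0^Ra\le\err$.

Since $Y_r$ is observed, $B=-(G_r-\E[G_r\mid\cD_{k,r}])/r$. Hence $\E\|B\|\le C\sqrt{d/r}$, whose average is at most $C\sqrt\epsilon$. By (F1), $\E\ip B{B'}^2=-M'(r)$, so the third term of $a$ has average at most $C/\sqrt R\le C\sqrt\epsilon$. It remains to treat the last term.

\head{Concentration of the information density} Let $P$ be the prior. Define $\imath_r=-\log\int e^{-U(T-\theta)}P(d\theta)$, where
\[
U(A)=\sum_{i\le k}U_i(A)+\frac r2|A|^2+\ip{G_r}A,\qquad U_i(A)=\frac{\ip{Z_i}A^2}{2\Lambda}+\frac{\zeta_i\ip{Z_i}A}{\sqrt\Lambda}.
\]
This is the logarithm of the posterior density with respect to $P$, evaluated at $T$. We claim that
\begin{equation}\label{eq:var}
\Var(\imath_r)\le C\delta^{-2}n^2\epsilon\qquad\text{for }r\le2R .
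\end{equation}
First condition on $T$. We have $-\zeta_i^2/2\le U_i(A)\le\ip{Z_i}A^2/\Lambda+\zeta_i^2/2$. Apply Jensen's inequality under the posterior without sample $i$, which is independent of $(x_i,\zeta_i)$. It shows that deleting this sample changes $\imath_r$ by a variable with second moment at most $C\delta^{-2}$. The gradient of $\imath_r$ in $G_r$ is $B$. By the Efron--Stein and Gaussian Poincar\'e inequalities, $\E\Var(\imath_r\mid T)\le C(n\delta^{-2}+r)$.

Next, the formula for $\imath_r$ defines $f(T)=\E[\imath_r\mid T]$ on all of $\mathcal S_d$. Let $\hat\zeta_i=\E[\zeta_i\mid\cD_{k,r}]=(y_i-\ip{Z_i}{\hat T})/\sqrt\Lambda$. Differentiating gives
\[
\nabla f(T)=\E\Big[\Lambda^{-1/2}\sum_{i\le k}\hat\zeta_iZ_i+rB\ \Big|\ T\Big].
\]
Testing against unit matrices and using Lemma~\ref{lem:inputs}, we get $|\E[\hat\zeta_iZ_i\mid T]|^2\le C\E[\hat\zeta_i^2\mid T]$. So $\E|\nabla f|^2\le C(n^2/\Lambda+r^2)$. Now $T=OT_0O^\top$ with $O$ uniform on $SO(d)$, and this map is $C$-Lipschitz in $O$. The Poincar\'e inequality gives $\Var f(T)\le C\delta^{-2}n^2/d$. This proves \eqref{eq:var}.

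\head{Concentration of the error} It\^o's formula gives the pointwise identity of \cite{VW}:
\[
\imath_{r+\ell}-\imath_r=\frac12\int_r^{r+\ell}|B_u|^2du+\int_r^{r+\ell}\ip{B_u}{dG_u}.
\]
Take $\ell=n\epsilon^{1/3}$, and let $J=\ell^{-1}\int_r^{r+\ell}|B_u|^2du$. The stochastic integral has variance at most $C\ell$. So \eqref{eq:var} gives $\Var J\le C\delta^{-2}\epsilon^{1/3}$. The posterior mean is a martingale in $u$, hence $\E|B_u-B_r|^2=M(r)-M(u)$ for $u\ge r$. Therefore
\[
\E\big||B_r|^2-M(r)\big|\le\sqrt{\Var J}+2\E\big|J-|B_r|^2\big|\le\err+C\sqrt{M(r)-M(r+\ell)} .
\]
Since $\int_0^R[M(r)-M(r+\ell)]\,dr\le C\ell$, the last term has average at most $C\epsilon^{1/6}$. \qed

\section{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

Let $\sigma(A)$ be the Frobenius distance from $A\in\mathcal S_d$ to the matrices of rank at most $8$. Order the eigenvalues $a_l$ of $A$ by decreasing modulus, and group them by $l$ modulo $8$. In each group $\sum a_l^2\ge\sigma(A)^2/8$. For Gaussian $x$ it follows that
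\begin{equation}\label{eq:cf}
\big|\E e^{i\omega x^\top Ax/\sqrt2}\big|=\prod_l(1+2\omega^2a_l^2)^{-1/4}\le\big(1+\omega^2\sigma(A)^2/4\big)^{-2}.
\end{equation}
In particular $x^\top Ax/\sqrt2$ has density at most $C/\sigma(A)$.

\begin{lemma}\label{lem:energy}
Let $\gamma^2N\ge C$. Let $\cF$ consist of $k\le(1-\gamma)D$ samples with labels $y_i=x_i^\top Tx_i/\sqrt2+\sqrt{s_i}\zeta_i$, where $0<s_i\le1$. If $T'$ is a conditionally independent posterior sample, then $\E\,\sigma(T-T')^{-3}\le(C/\gamma)^{C/\gamma}$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(T-T')$. The law of $(T,T')$ is absolutely continuous with respect to the product of the priors. Under that product $T-T'$ has rank $\min(2m,d)>8$, so $\sigma>0$ almost surely. By summing over dyadic scales, it suffices to show that
\begin{equation}\label{eq:dyadic}
\PP(\eta/2<\sigma\le\eta)\le(C/\gamma)^{C/\gamma}\eta^4\qquad\text{for }\eta\le(\gamma/C_0)^{C_0/\gamma},
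\end{equation}
where $C_0$ is a large constant. In this proof set $\beta=\gamma/12$ and $R=\eta^{-\beta}$. Then $R\ge4/\beta$.

\emph{Restriction to $N$ rows.} Let $\pi(A)$ be the first $N$ rows of $A$, multiplied by $\sqrt{d/N}$. Let $\mathcal A$ be the set of pairs $(T,\theta)$ such that $\sigma(T-\theta)>\eta/2$ and $\pi(T-\theta)$ is within $2\eta$ of a matrix of rank at most $8$. The law of $(T,T')$ is invariant under simultaneous conjugation. Also $\E|\pi(OEO^\top)|^2=|E|^2$ for fixed $E$ and Haar $O$. Apply Markov's inequality with $E$ the remainder of a best rank-$8$ approximation of $T-T'$. This bounds the left side of \eqref{eq:dyadic} by $2\PP((T,T')\in\mathcal A)$.

\emph{A good set.} In Bartlett's decomposition, $W^\top W=V^\top V$, where $V$ is an upper trapezoidal $N\times d$ matrix with independent entries, $V_{ii}\sim\chi_{m-i+1}$ and $V_{ij}\sim\mathcal N(0,1)$ for $i<j$. Almost surely $V$ is determined by $T$. Let $\ell=\lfloor(1-\beta)N\rfloor$. Let $\mathcal G$ be the set of $T$ with $|\pi(T)|\le R$ and $V_{ii}\ge\sqrt m/R$ for all $i\le\ell$.

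For $l\ge\beta m$ we have $\PP(\chi_l^2\le m/R^2)\le(e/(\beta R^2))^{l/2}\le R^{-l/2}$. These bounds sum to at most $2\eta^4$, because $\beta^2m\ge8$. By hypercontractivity, $|\pi(T)|$ and $|y_{1:k}|/\sqrt k$ have $L^p$ norms at most $Cp^2$. Taking $p=4/\beta$ gives
\begin{equation}\label{eq:bad}
\PP(T\notin\mathcal G)+\PP(T'\notin\mathcal G)+\PP\big(|y_{1:k}|>R\sqrt k\big)\le(C/\gamma)^{C/\gamma}\eta^4 .
\end{equation}

\emph{Small balls under the prior.} Consider the entries of $\pi(T)$ with $i\le\ell$ and $i<j$. Their number $D_1$ satisfies $(1-2\beta)D\le D_1\le D$, and so $D_1\ge dN/4$. They equal
\[
\pi(T)_{ij}=\frac1{\sqrt{dNm}}\Big(V_{ii}V_{ij}+\sum_{l<i}V_{li}V_{lj}\Big).
\]
Condition on a diagonal of $V$ that is allowed by $\mathcal G$, and reveal the rows of $V$ in order. The joint density of these entries is then at most $(R\sqrt{dN})^{D_1}$. A ball of radius $3\eta$ in $\mathbb R^{D_1}$ has volume at most $(C\eta/\sqrt{D_1})^{D_1}$. Moreover, the $N\times d$ matrices of rank at most $8$ and norm at most $4R$ have an $\eta$-net of size $(CR/\eta)^{C_1d}$, with $C_1$ universal, by \cite[Lemma 3.1]{CP}. Hence for each fixed $T\in\mathcal G$, the set $\mathcal A_T=\{\theta\in\mathcal G:(T,\theta)\in\mathcal A\}$ has prior mass
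\begin{equation}\label{eq:ball}
P(\mathcal A_T)\le(CR/\eta)^{C_1d}(CR\eta)^{D_1}.
\end{equation}

\emph{From the prior to the posterior.} Let $\mathcal L(\theta)$ be the density of the observed labels given $\theta$ and the inputs, and let $\bar{\mathcal L}=\int\mathcal L\,dP$. The density bound after \eqref{eq:cf} gives $\E[\mathcal L(\theta)\mid T]\le(C/\eta)^k$ for $\theta\in\mathcal A_T$. The ball of radius $R\sqrt k$ in $\mathbb R^k$ has volume at most $(CR)^k$. As $\bar{\mathcal L}$ is the density of the labels given the inputs,
\[
\PP\big(\bar{\mathcal L}\le\eta^4(CR)^{-k},\ |y_{1:k}|\le R\sqrt k\big)\le\eta^4 .
\]
The posterior is $\mathcal L\,dP/\bar{\mathcal L}$. So outside this event and those in \eqref{eq:bad}, the probability that $(T,T')\in\mathcal A$ is, by \eqref{eq:ball}, at most
\[
\eta^{-4}(CR)^k(C/\eta)^k(CR/\eta)^{C_1d}(CR\eta)^{D_1}\le C^D\eta^{(\gamma-6\beta)D}=(C\eta^{\gamma/2})^D\le\eta^4 .
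\]
Here we used $k\le(1-\gamma)D$ and $C_1d+4\le\beta D$. This proves \eqref{eq:dyadic}.
\end{proof}

We now prove the proposition. Let $0<s'<s$, and lower the noise from $s$ to $s'$ one label at a time. At each step let $\cF$ be the other $n-1$ samples, and let $p$ be the law of $x^\top Tx/\sqrt2$ given $(x,\cF)$. Write $\phi_s$ for the $\mathcal N(0,s)$ density. The step lowers the entropy by $\E[h(p*\phi_s)-h(p*\phi_{s'})]$.

The Fourier transform of $p$ satisfies $\E|\hat p(\omega)|^2=\E e^{i\omega x^\top(T-T')x/\sqrt2}$. By \eqref{eq:cf} and Lemma~\ref{lem:energy},
\[
\E\int(1+\omega^2)|\hat p(\omega)|^2d\omega\le L:=(C/\gamma)^{C/\gamma}.
\]
So both convolutions have expected squared $L^2$ norm at most $L$, and $\E\|p*\phi_s-p*\phi_{s'}\|_2^2\le Ls$. Lemma~\ref{lem:ent} gives $h_n^s-h_n^{s'}\le CnL^2s^{1/10}$, uniformly in $s'$.

As $s'\to0$ the second moments converge, and relative entropy with respect to a Gaussian law is weakly lower semicontinuous. Hence $h_n^0\ge\limsup_{s'\to0}h_n^{s'}$. Finally, $h_n^0\le h_n^s$ because adding independent noise increases entropy. \qed

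\section{The fixed-point equation, and small and large $\kappa$}\label{app:fp}

\subsection{Proof of Lemma~\ref{lem:fp}}

Put $t=d^2/(2\kappa r)$, $\Phi(t)=\frac{4\pi^2}3\int\rho_t^3$ and $z=\sqrt{2r/(dN)}$. By scaling,
\[
g(r):=r\,\sm(r)=\frac{d^2}2\big(1-t\Phi(t)\big).
\]
With $\hat q=1/t$, equation \eqref{eq:pred} reads
\begin{equation}\label{eq:fp}
n=\Lambda r+g(r),\qquad \sM=\sm(r).
\end{equation}
This is also the equation satisfied by $r=n/\tau_n$. We will show that $g$ is locally Lipschitz, with
\begin{equation}\label{eq:g}
g'(r)\ge(1+z)^{-8}\quad\text{a.e.},\qquad g(\infty)=D .
\end{equation}

\head{The derivative of $g$} The Cauchy transform $G$ of $\rho_t$ solves the cubic equation
\begin{equation}\label{eq:cubic}
x=\frac1G+tG+\frac\kappa{\kappa-G}.
\end{equation}
For $\operatorname{Im}x>0$ there is no real root. Letting $x\to i\infty$ then shows that exactly one root lies in the lower half-plane. Hence, for real $x$, we have $\rho_t(x)>0$ exactly when there is a root $G=u-iv$ with $v>0$, and then $v=\pi\rho_t(x)$. In particular $v$ is jointly continuous in $(\kappa,t,x)$.

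Where $v>0$, the other two roots are $\bar G$ and a real number. So the derivatives of $G$ in $x$ and $t$ are $O(v^{-2})$, locally uniformly. It follows that $v^3$ and $uv^3$, extended by zero, are locally Lipschitz. Differentiating \eqref{eq:cubic} gives $\partial_tG=-G\partial_xG$, and thus $\partial_tv^3=-\partial_x(uv^3)-2v^3\partial_xu$. Let $f=x-2tu$. For almost every $r$,
\begin{equation}\label{eq:gprime}
g'(r)=\kappa t^2(t\Phi)'=\frac{4\kappa t^2}{3\pi}\int_{v>0}v^3\,\partial_xf\,dx .
\end{equation}

Let $a=|G|^2$ and $b=|\kappa-G|^2$. The imaginary and real parts of \eqref{eq:cubic} give $1/a=t+\kappa/b$ and $f=\kappa^2/b$. Since $2\kappa u=\kappa^2+a-b$, we obtain
\begin{equation}\label{eq:param}
a=\frac\kappa{\kappa t+f},\qquad 2u=\kappa+\frac1{\kappa t+f}-\frac\kappa f .
\end{equation}
So $x=f+2tu$ is a function $X(f)$, with $X'=1-ta^2/\kappa^2+tb^2/\kappa^3$. Write $b=s^2a$ with $s>0$, so that $t=(s^2-\kappa)/(s^2a)$. We have the identity $(s^2-\kappa)(\kappa-s^4)=\kappa s^2(1-s)^2-(s^3-\kappa)^2$. Therefore
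\[
X'=1-\frac{a(s^2-\kappa)(\kappa-s^4)}{\kappa^3s^2}\ge1-\frac{(|G|-|\kappa-G|)^2}{\kappa^2}>0,
\]
by the strict triangle inequality. On the other hand $X'\le1+\kappa t/f^2$. Since $|G|\le t^{-1/2}$, we have $1/f\le(1+1/(\kappa\sqrt t))^2$. Comparison with the linear estimator in (F2) gives $\Phi\ge\kappa/(1+\kappa t)$. Inserting $\partial_xf=1/X'$ in \eqref{eq:gprime}, we find
\begin{equation}\label{eq:glow}
g'(r)\ge\Big(1+\frac1{\kappa t}\Big)^{-1}\Big[\frac1{\kappa t}+\Big(1+\frac1{\kappa\sqrt t}\Big)^4\Big]^{-1}.
\end{equation}
As $z^2=\max\{1/(\kappa t),1/(\kappa^2t)\}$, this proves the first part of \eqref{eq:g}. In particular $t\Phi(t)$ is monotone. By (F5) and l'H\^opital's rule, its limit as $t\to0$ is $(1-\kappa)_+^2$. This gives $g(\infty)=D$.

\head{Consequences} By \eqref{eq:g}, equation \eqref{eq:fp} has exactly one solution, unless $\Lambda=0$ and $n\ge D$. Also $(1+z)^{-8}\le\sm\le1$. If $n\le2d\sqrt N$ and $N$ is large, then $g(2n)\ge n$. Hence $r\le2n$ and $\sM\ge1-CN^{-1/4}$.

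Next, $\sm\le D/r\le2/z^2$, so \eqref{eq:g} gives $g'\ge c\,\sm^4$. Moreover $0\le-r\sm'=\sm-g'\le\sm$. Differentiating \eqref{eq:fp} for $\Lambda>0$,
\[
\Big|\frac{\partial\sM}{\partial\log n}\Big|\le\sm\,\frac{\Lambda+\sm}{\Lambda+g'}\le\frac C{\sM^2},\qquad \Big|\frac{\partial\sM}{\partial\Lambda}\Big|\le\frac{\sm}{\Lambda+g'}\le\frac C{\sM^3}.
\]
So $\sM^4$ is Lipschitz in $(\log n,\Lambda)$, which gives \eqref{eq:holder}. This extends to $\Lambda=0$ by continuity: if $n\ge D$ and $\Lambda\to0$, then $r\to\infty$ and $\sM\to0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

By Theorem~\ref{thm:main} it suffices to study $\sM$. We regard $g$ and $g'=dg/dr$ as functions of $z^2$. By \eqref{eq:g}, $\int_0^\infty g'\,d(z^2)=2-N/d$. For (a) and (b) we may assume $\Lambda>0$, by \eqref{eq:holder}.

(a) Here $t=(\kappa z)^{-2}$. Every $f>0$ for which \eqref{eq:param} gives $a>u^2$ defines a nonreal root of \eqref{eq:cubic} at $x=X(f)$. So we can change variables in \eqref{eq:gprime}. With $A=z^2/(1+\kappa z^2f)$,
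\[
g'=\frac4{3\pi z^4}\int_0^\infty\Big[A-\frac{(1+A-1/f)^2}4\Big]_+^{3/2}df .
\]
Let $\kappa\to0$, apply Fatou's lemma, and substitute $1/f=1+z^2-2z\cos\varphi$. This gives
\[
\liminf g'\ge\frac8{3\pi}\int_0^\pi\frac{\sin^4\varphi\,d\varphi}{(1+z^2-2z\cos\varphi)^2}=\min(1,z^{-4}),
\]
by the generating function and orthogonality of the Gegenbauer polynomials. The right side has integral $2$ in $z^2$, which is the limit of the total masses. By Scheff\'e's argument, $g'$ converges to it in $L^1$. So $2g/(md)$ converges uniformly, to $z^2$ for $z\le1$ and to $2-z^{-2}$ for $z\ge1$.

In the limit, \eqref{eq:fp} gives $\sM=1$ if $2\tilde\alpha\le1+\Lambda$. Otherwise it gives $2\tilde\alpha=\Lambda z^2+2-z^{-2}$ and $\sM=2\tilde\alpha z^{-2}-\Lambda$. Solving for $z^{-2}$ proves (a).

(b) As $\kappa\to\infty$, \eqref{eq:glow} gives $\liminf g'\ge(1+z^2)^{-2}$, whose integral is $1$. The same argument shows that $\sm\to1/(1+z^2)$. Then \eqref{eq:fp} becomes $(1-\sM)(\Lambda+\sM)=2\alpha\sM$.

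(c) If $\liminf n/D\ge1$, use \eqref{eq:holder}. Otherwise pass to a subsequence on which $n/D\le1-\gamma$ for some $\gamma>0$, and $\kappa$ converges in $[0,\infty]$. Then $g/D$ converges pointwise to a function of $z$ that tends to $1$ at infinity. This follows from (a) and (b) at the endpoints, and from the continuity of $v$ otherwise. So the solution $z$ of $g=n$ stays bounded, and $\sM\ge(1+z)^{-8}$ does not tend to zero. \qed

\section{Remaining technical proofs}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:wish}}

We use a quantitative form of Trotter's argument \cite{Tro}. Let $N'=\max(m,d)$ and $\lambda=N'/N$. Let $\hat\nu$ be the empirical law of the $N$ singular values of $W/\sqrt N$. Let $\nu$ be the law of $|\sqrt{\lambda-U}+\sqrt{1-U}e^{i\Theta}|$, with $U\in[0,1]$ and $\Theta\in[0,2\pi]$ independent and uniform.

The singular values of $W$ are distributed as those of a bidiagonal matrix with independent entries, $\chi_{N'},\dots,\chi_{N'-N+1}$ on the diagonal and $\chi_{N-1},\dots,\chi_1$ beside it \cite{Sil}. Divide this matrix by $\sqrt N$, and cut the indices into consecutive blocks of length of order $\sqrt N$. Compare it with the block-diagonal matrix whose block starting at index $uN$ is $\sqrt{\lambda-u}\,I+\sqrt{1-u}\,\Pi$, where $\Pi$ is a cyclic shift.

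We have $\E(\chi_l-\sqrt l)^2\le2$ and $|\sqrt a-\sqrt b|^2\le|a-b|$. The block boundaries affect $O(\sqrt N)$ entries, each of mean square $O(1)$. So the expected squared Frobenius distance between the two matrices is $O(\sqrt N)$. Each block has singular values $|\sqrt{\lambda-u}+\sqrt{1-u}\,\omega|$, with $\omega$ running over roots of unity. The Hoffman--Wielandt inequality for singular values now gives $\E W_2^2(\hat\nu,\nu)\le CN^{-1/2}$, uniformly in $\lambda$. Replacing $(m,d)$ by $(lm,ld)$ and letting $l\to\infty$ identifies $\nu$ as the Marchenko--Pastur law of the singular values.

A singular value $s$ gives the eigenvalue $Ns^2/m$ of $S$, and the other $d-N$ eigenvalues vanish. Couple $s\sim\hat\nu$ and $s'\sim\nu$ optimally. Then
\[
w^2=\kappa\,\E W_2^2(\mu_S,\MP)\le\frac{N^3}{md^2}\,\E(s^2-s'^2)^2\le\frac1\lambda\,\E\big[(s-s')^2(s+s')^2\big].
\]
Finally $s'\le2\sqrt\lambda$, and the largest singular value exceeds $2\sqrt\lambda+u$ with probability at most $e^{-Nu^2/2}$. Hence $w^2\le CN^{-1/2}$. \qed

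\subsection{Proof of Lemma~\ref{lem:chan}}

For both channels, $\E\Var(y\mid x,\cF)=\Lambda+\E\ip ZB^2+\frac12\E(\Tr B)^2$ with $B=T-\E[T\mid\cF]$. Since $\E(\Tr B)^2\le2/d$, Lemma~\ref{lem:inputs} gives \eqref{eq:adm}. It also gives $\E y^4\le C(1+\Lambda^2)$.

Let $\chi(\omega)$ be the characteristic function of $y-\ip ZT$ given $(x,T)$. With $b$ as in \eqref{eq:chan}, put $\Xi=|\Tr T|+|b-1|+m^{-1/2}$. Since $b=|x|^2/d+x^\top Tx/\sqrt m$, we have $\E\Xi\le CN^{-1/2}$. We claim that
\[
\big|\chi(\omega)-e^{-\Lambda\omega^2/2}\big|\le C\delta^{-C}(1+|\omega|^3)\,\Xi,\qquad |\chi(\omega)|+e^{-\Lambda\omega^2/2}\le\frac{C\delta^{-C}}{1+\omega^2}.
\]
For the second channel this is immediate. For \eqref{eq:chan}, the first bound follows by deleting the shift $\Tr T/\sqrt2$ and the term $k=1$ of the sum, replacing $b$ by $1$, and replacing the other terms of the sum by Gaussians one at a time. The second bound holds because the terms $k\ge2$ give $|\chi|\le(1+2\Delta^2\omega^2/m)^{-(m-1)/4}$, where $m\ge5$ and $\Delta\ge\delta/3$.

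Let $p$ and $p'$ be the densities of the label given $(x,T)$, in the given channel and in \eqref{eq:gauss}. Multiply the first bound to the power $1/4$ by the second to the power $7/4$, and integrate. Plancherel's formula gives
\[
\E\|p-p'\|_2^2\le C\delta^{-C}N^{-1/8},\qquad \|p\|_2^2+\|p'\|_2^2\le C\delta^{-C}.
\]
In particular $h(y\mid x,T)>-\infty$, so both channels are admissible.

Now change the channel one sample at a time. Each step changes $h_n$ by the expected difference between the entropies of two predictive densities. These are the averages of $p$ and $p'$ under the same posterior, the one given the other samples. By Jensen's inequality they inherit the bounds above. Lemma~\ref{lem:ent} bounds each of the $n$ steps by $\err$. \qed

\end{document}
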